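# Lasso and square-root lasso for designs in robust general position: Dimension-free stability with a wireless communications application

Claude

*Autonomous unpublished manuscript*

**Abstract:** With fewer observations than unknowns, the costs of the lasso and the square-root lasso (sqrt-lasso) are not strongly convex. A tight error analysis must therefore show that near-minimizers lie close to the minimizer, which is usually done for one random design at a time. We prove it for fixed designs. The numbers $M$ of observations and $N$ of unknowns are proportional, the design has bounded norm, the noise is Gaussian, and the signal power, noise level and penalty are of constant order. The design must be in *robust general position*, a quantitative form of the usual condition for uniqueness. Then, with probability $1-Ce^{-cN}$, at most $(1-c)M$ regressors are nearly active, and the lasso cost grows quadratically near its minimizer with a dimension-free constant. No sparsity is assumed. The same growth holds for the sqrt-lasso whenever its residual has norm of order $\sqrt M$. The condition holds with high probability for broad classes of correlated designs with continuous laws, and for every matrix of bounded norm plus a small Gaussian perturbation. For the latter class we also prove a quartic bound that covers the interpolating regime, where quadratic growth can fail. The consequences include concentration of the error for a fixed channel, removal of the ridge term from limit theorems, and recovery of the signs of the lasso solution in $O(\log N)$ iterations.

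**Keywords:** square-root lasso; correlated designs; quadratic growth; smoothed analysis; degrees of freedom; MIMO

**Mathematics Subject Classification:** 62J07, 60G15, 90C25, 90C31

## 1. Introduction

### 1.1. Motivation

Given $A\in\mathbb R^{M\times N}$ and $y\in\mathbb R^M$, the lasso [2] and the sqrt-lasso [3] minimize, respectively,

$$Q_\lambda(\theta)=\tfrac12\|y-A\theta\|^2+\lambda\|\theta\|_1,\qquad F_\gamma(\theta)=\sqrt M\,\|y-A\theta\|+\gamma\|\theta\|_1. \tag{1.1}$$

Alrashdi and Alrasheedi [1] computed the limiting error of the sqrt-lasso for Gaussian designs with left-sided correlation, and applied it to generalized space shift keying (GSSK) over multiple-input multiple-output (MIMO) channels. They left open double-sided correlation, non-Gaussian entries, finite dimensions and imperfect channel knowledge.

These extensions share an obstacle. When $M<N$, the costs in (1.1) are linear along many segments. Knowing the optimal cost, or the minimizer of a slightly perturbed cost, need not determine the error of the estimator. The difficulty is resolved if the number of nearly active regressors stays below $M$ by a fixed proportion. Existing proofs of this fact obtain it from the exact solution of a particular random model. We show that the observation noise forces it, under a deterministic condition on the design.

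### 1.2. Related works on stability and large-dimensional error characterization

For independent and identically distributed (IID) Gaussian designs, stability of the lasso was established in [4, 5]. Celentano, Montanari and Wei [6] treated independent Gaussian rows with a general covariance, and Han and Shen [7] treated independent non-Gaussian entries. These are the closest earlier results. Minimum $\ell_1$-norm interpolation with an IID Gaussian design was analyzed in [8].

For designs with more dependence, the missing curvature is typically supplied by hypothesis. The spectral universality theorem of [9] for regularized least squares assumes strong convexity. Results for rotationally invariant designs [10–12] work through strongly convex penalties or additional conditions. The matrix min-max theorem of [13] passes from costs to solutions under an assumption on approximate solutions or on differentiability of the limiting cost.

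For fixed designs, general position gives uniqueness [14], and Lipschitz stability is known in terms of the realized active set [15]. Quadratic growth is known with a Hoffman constant, which can deteriorate with the dimension [16]. Sparse eigenvalue conditions control the size of the selected model [17] and give fast convergence up to the statistical error [18], provided that the signal is sufficiently sparse and the penalty sufficiently large. In the smoothed model of [19], Li and Singer [20] bounded the complexity of the lasso path by a polynomial in the dimension. To our knowledge, no dimension-free growth bound was available for fixed or smoothed designs without such restrictions on the signal and penalty.

We use three ideas from earlier work. The passage from a small nearly active set to stability goes back to [4, 5]. The degrees-of-freedom identity is taken from [21]. The interpolating regime is handled with the convex Gaussian min-max theorem (CGMT) [22].

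### 1.3. Summary of contributions

All results concern the bounded, proportional regime with Gaussian noise described in Section 2.2.

- For every design in robust general position, the lasso cost has dimension-free quadratic growth. So does the sqrt-lasso cost when its residual is of order $\sqrt M$ (Theorem 3.1).
- Robust general position follows from a bound on densities. This covers well-conditioned double-sided correlation, non-Gaussian entries with bounded densities, and noisy estimates of an arbitrary bounded channel (Proposition 3.1).
- After a Gaussian perturbation of the design, a weaker stability bound holds without the condition on the residual (Theorem 3.2).
- Sparse eigenvalue bounds alone do not give stability, and quadratic growth can fail when the residual vanishes (Proposition 3.2).

The main new step is Lemma A.2. Roughly, it says that a Gaussian vector cannot be approximated by bounded nonnegative combinations of about $M$ fixed vectors. Consequently, extra noise raises the optimal cost by an amount of order $N$. Gaussian integration by parts turns this increase into a bound on the number of active regressors.

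### 1.4. Paper organization

Section 2 gives the assumptions and Section 3 the main results. Section 4 derives consequences for error analysis and computation. Section 5 treats GSSK detection, and Section 6 concludes. The proofs are in Appendices A and B, and the cited tools are stated in Appendix C.

## 2. Problem setup

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm. The columns of $A$ are $a_1,\dots,a_N$. For $T\subset\{1,\dots,N\}$, $A_T$ is the corresponding submatrix, and $P_T^\perp$ is the projector onto the orthogonal complement of its range. Absolute values and positive parts act entrywise. The soft threshold is $\eta(x;\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$, and $\Phi$ is the standard normal distribution function.

For a lasso minimizer $\widehat\theta_\lambda$, put

$$r_\lambda=y-A\widehat\theta_\lambda,\qquad z_\lambda=\widehat\theta_\lambda+A^\top r_\lambda .$$

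The optimality conditions give $\widehat\theta_\lambda=\eta(z_\lambda;\lambda)$. Positive constants $c,C$ may change from line to line and never depend on $M$ or $N$.

### 2.2. Modeling assumptions

Fix $L\ge2$. We observe $y=y_0+\sigma w$, where $w\sim\mathcal N(0,I_M)$ and

$$L^{-1}\le M/N\le L,\qquad L^{-1}\le\sigma\le L,\qquad \|A\|\le L,\qquad \|y_0\|\le L\sqrt N. \tag{2.1}$$

The pair $(A,y_0)$ is deterministic. A random pair independent of $w$ is handled by conditioning. The linear model corresponds to $y_0=A\theta_0$, but $y_0$ may also contain model error, interference or further noise.

**Definition 2.1 (Robust general position).** Let $\omega=(\omega_k)_{k\ge2}$ be a sequence in $(0,1)$. The matrix $A$ is in *$\omega$-general position up to order $K$* if the following hold for $k=2,\dots,K$.

- **(G1)** $\|Ax\|\ge\omega_k\|x\|$ whenever $x$ has at most $(1-1/k)M$ nonzero entries.
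- **(G2)** Whenever $\|u\|\le k\sqrt N$, at most $(1+1/k)M$ indices satisfy $\big||a_j^\top u|-1\big|\le\omega_k$.

Thus somewhat fewer than $M$ columns are always independent, and somewhat more than $M$ signed columns never lie near a common affine hyperplane of the specified form. The margins $\omega_k$ may decay arbitrarily fast. In particular, no near-isometry is required.

### 2.3. Performance metrics

The root-mean-squared error $\|\widehat\theta-\theta_0\|/\sqrt N$ and the mean absolute error $\|\widehat\theta-\theta_0\|_1/N$ are $N^{-1/2}$-Lipschitz functions of $\widehat\theta$. We also consider *counting metrics*

$$\mathcal C=\frac1N\sum_{j=1}^N g_j\big(\mathbb 1_{\{|\widehat\theta_j|>\xi\}}\big), \tag{2.2}$$

where $\xi\ge0$ and the functions $g_j:\{0,1\}\to[0,1]$ are fixed. The case $\xi=0$ includes the fractions of true and false positives.

## 3. Main results

### 3.1. Fixed designs

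**Theorem 3.1 (Dimension-free quadratic growth).** *For every $L$ and $\omega$ there are $K,c,C$ with the following property. Assume (2.1), and let $A$ be in $\omega$-general position up to order $K$. Then there is a set $\mathcal E\subset\mathbb R^M$ with $\mathbb P(y\in\mathcal E)\ge1-Ce^{-cN}$ such that:*

*(a) For all $y\in\mathcal E$ and $\lambda\in[1/L,L]$, at most $(1-c)M$ indices satisfy $|a_j^\top r_\lambda|\ge(1-c)\lambda$, and*

$$Q_\lambda(\widehat\theta_\lambda+h)-Q_\lambda(\widehat\theta_\lambda)\ge c\min\{\|h\|^2,\sqrt N\|h\|\}\qquad\text{for all }h\in\mathbb R^N. \tag{3.1}$$

*(b) For all $y\in\mathcal E$ and $\gamma\in[1/L,L]$, every minimizer $\widehat\theta$ of $F_\gamma$ with $\|y-A\widehat\theta\|\ge\sqrt M/L$ satisfies*

$$F_\gamma(\widehat\theta+h)-F_\gamma(\widehat\theta)\ge c\min\{\|h\|^2,\sqrt N\|h\|\}\qquad\text{for all }h\in\mathbb R^N. \tag{3.2}$$

*(c) For every $\lambda\in[1/L,L]$, every $j$ and every interval $I$,*

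$$\mathbb P(y\in\mathcal E,\ z_{\lambda,j}\in I)\le C|I|.$$

*Proof.* See Appendix A. $\square$

**Remark 3.1.** Since $L$ can be enlarged, the theorem applies to any fixed compact range of positive penalties. The signal may be dense, and the penalty may be any fixed fraction of the noise level.

### 3.2. Correlated and non-Gaussian designs

Consider the following density condition on a random matrix $A$.

**(D)** For every unit vector $x$, the vector $\sqrt N Ax$ has a density bounded by $D^M$. For every unit vector $u$ and every $T$ with $|T|\le N-2$, the vector $\sqrt N A_T^\top u$ has a density bounded by $D^{|T|}$.

**Proposition 3.1.** *Assume (D) and $1/L\le M/N\le L$. There is a sequence $\omega$, depending only on $L$ and $D$, such that for $M\ge6K$,*

$$\mathbb P\big(\|A\|\le L\text{ and }A\text{ is not in }\omega\text{-general position up to order }K\big)\le2Ke^{-N}.$$

*Condition (D) holds, with $D$ depending only on $\kappa>0$ and $D_0$, in each of the following cases.*

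1. *$\operatorname{vec}A=\operatorname{vec}H+N^{-1/2}\Gamma X$. Here $\Gamma$ is deterministic with $\Gamma\Gamma^\top\succeq\kappa^2I$, the vector $X$ has independent entries with densities at most $D_0$, and $H$ is any matrix independent of $X$.*
2. *$\operatorname{vec}A$ is log-concave with covariance at least $\kappa^2I/N$.*
3. *$A=BO$, where $M\le N-2$, $BB^\top\succeq\kappa^2I$, and $O$ is Haar orthogonal and independent of $B$.*

*Proof.* See Appendix B.1. $\square$

**Remark 3.2.** Case 1 contains $A=H+N^{-1/2}\Psi^{1/2}G\Sigma^{1/2}$, where $\Psi$ and $\Sigma$ have eigenvalues bounded away from zero and $G$ has independent entries with bounded densities. No Kronecker structure is needed.

### 3.3. The interpolating regime

As discussed in [1], the sqrt-lasso behaves differently below a critical penalty $\gamma_{\rm crit}$. There its residual vanishes, so Theorem 3.1(b) does not apply. The next result covers both regimes.

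**Theorem 3.2 (Stability after a Gaussian perturbation).** *Let $M/N,\sigma,\kappa,\gamma\in[1/L,L]$. Let $H,y_0,\theta_1$ be deterministic, with $\|H\|\le L$ and $\|y_0\|,\|\theta_1\|\le L\sqrt N$. Put*

$$A=H+\frac{\kappa}{\sqrt N}G,\qquad y=y_0+\frac{\kappa}{\sqrt N}G\theta_1+\sigma w,$$

*where $G$ and $w$ have independent standard normal entries. For every $\delta\in(0,1]$, with probability at least $1-C\delta^{-1}e^{-c\delta^2N}$,*

$$\operatorname{diam}\{\theta:F_\gamma(\theta)\le\min F_\gamma+\delta N\}\le C\delta^{1/4}\sqrt N.$$

*The constants depend only on $L$.*

*Proof.* See Appendix B.2. $\square$

With $y_0=H\theta_0$, the choice $\theta_1=\theta_0$ gives $y=A\theta_0+\sigma w$. The choice $\theta_1=0$ describes a receiver that uses a noisy estimate $A$ of the true channel $H$.

### 3.4. Necessity of the assumptions

**Proposition 3.2.** *Let $N=2M\to\infty$.*

*(i) Condition (G2) cannot be dropped. There are a random design $A$ and a signal $\theta_0$ with bounded entries such that, for $y=A\theta_0+w$ and with probability tending to one, $\|A\|$ is bounded, (G1) holds up to any fixed order with fixed margins, and the set of minimizers of $Q_1$ has diameter at least $\sqrt N$.*

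*(ii) The condition on the residual cannot be dropped. Let $A$ have IID $\mathcal N(0,1/N)$ entries, let $y=w$, and let $\gamma>0$ be a sufficiently small constant. Then the best constant in (3.2) tends to zero in probability.*

*Proof.* See Appendix B.3. $\square$

## 4. Error performance and computation

The results of this section and the next are proved in Appendix B.4. For fixed $\gamma\in[1/L,L]$, let $\mathcal R$ be the set of $y\in\mathcal E$ for which the sqrt-lasso has a minimizer with residual norm at least $\sqrt M/L$. By (3.2), that minimizer $\widehat\theta$ is unique.

**Proposition 4.1 (Concentration for a fixed design).** *In the setting of Theorem 3.1, for every $1$-Lipschitz $\varphi:\mathbb R^N\to\mathbb R$ there is a nonrandom number $m$ such that*

$$\mathbb P\big(y\in\mathcal R,\ |\varphi(\widehat\theta)-m|\ge t\big)\le2e^{-ct^2}\qquad(t>0).$$

*The same holds for $\widehat\theta_\lambda$, $\lambda\in[1/L,L]$, with $\mathcal E$ in place of $\mathcal R$.*

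In particular, the two error metrics of Section 2.3 fluctuate by $O(N^{-1/2})$.

Next, let $\widehat\theta_{\lambda,\mu}$ minimize the strongly convex cost $Q_\lambda(\theta)+\mu\|\theta\|^2/2$.

**Proposition 4.2 (Removing the ridge term).** *Let $y=A\theta_0+\sigma w$, where $\sigma>0$ is fixed, $w$ is independent of $(A,\theta_0)$, and $M/N\to\zeta\in(0,\infty)$. Assume the following.*

- *For some $L,\omega$ and every $K$, with probability tending to one, $\|A\|\le L$, $\|\theta_0\|\le L\sqrt N$, and $A$ is in $\omega$-general position up to order $K$.*
- *For all $\lambda,\mu>0$, the empirical law of the pairs $(\theta_{0,j},\widehat\theta_{\lambda,\mu,j})$ converges in the Wasserstein distance $W_2$ to a nonrandom law $\nu_{\lambda,\mu}$, and $\|y-A\widehat\theta_{\lambda,\mu}\|/\sqrt M$ converges to a constant $\varrho(\lambda,\mu)$, both in probability.*

*Then the limits $\nu_\lambda=\lim_{\mu\downarrow0}\nu_{\lambda,\mu}$ and $\varrho(\lambda)=\lim_{\mu\downarrow0}\varrho(\lambda,\mu)$ exist, and they are the corresponding limits for the lasso. The equation $\gamma\varrho(\lambda)=\lambda$ has at most one positive root. If it has a root $\lambda_\star$, the empirical law for the sqrt-lasso converges to $\nu_{\lambda_\star}$.*

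Thus limit and universality theorems of the type proved in [9, 11] for the elastic net pass to the pure $\ell_1$ penalty whenever these hypotheses are met. No analysis of their fixed-point equations at $\mu=0$ is needed.

**Proposition 4.3 (Dimension-free linear convergence).** *In the setting of Theorem 3.1, fix $\lambda\in[1/L,L]$, put $\theta^0=0$, and iterate*

$$\theta^{t+1}=\eta\big(\theta^t+L^{-2}A^\top(y-A\theta^t);\ \lambda L^{-2}\big).$$

*For $y\in\mathcal E$, we have $\|\theta^t-\widehat\theta_\lambda\|\le C\sqrt Ne^{-ct}$ for all $t$. With probability at least $1-C/N$, $\operatorname{sign}\theta^t=\operatorname{sign}\widehat\theta_\lambda$ for all $t\ge C\log N$.*

The exact signed support of the lasso solution is therefore found in $O(MN\log N)$ arithmetic operations.

## 5. Application: GSSK modulation over an imperfectly known channel

A GSSK transmitter sends $\theta_0\in\{0,E\}^N$, and the receiver observes $y=H\theta_0+\sigma w$. The receiver runs the sqrt-lasso with a channel estimate $A$ and declares antenna $j$ active when $|\widehat\theta_j|>\xi$. The fraction of wrong decisions is a counting metric of the form (2.2).

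Suppose that $A=H+\kappa Z/\sqrt N$, where $\kappa>0$ is fixed. Assume that $Z$ is independent of $(H,\theta_0,w)$ and has IID entries from a fixed centered sub-Gaussian law with a bounded density. For every channel of bounded norm, Proposition 3.1 shows that $A$ meets the assumptions of Theorem 3.1 with probability $1-Ce^{-cN}$. The channel itself may be deterministic, rank deficient or correlated on both sides.

**Proposition 5.1 (Concentration of error rates).** *In the setting of Theorem 3.1, every counting metric of the sqrt-lasso satisfies*

$$\mathbb E\big[|\mathcal C-p|\,\mathbb 1_{\{y\in\mathcal R\}}\big]\le CN^{-1/4}$$

*for some nonrandom $p$.*

Hence, given the channel, its estimate and the transmitted symbol, the error rate is essentially deterministic whenever the residual is of order $\sqrt M$.

## 6. Conclusions and future work

For bounded designs in robust general position, Gaussian observation noise prevents the lasso from saturating the available observations. This yields dimension-free quadratic growth without sparsity and without a solvable model for the design.

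The results have several limitations.

- **Constants.** They do not depend on the dimension, but the proof makes them deteriorate very quickly as $L$ grows.
- **Designs.** We require a bounded operator norm. Discrete designs can also be excluded: for example, entries $\pm N^{-1/2}$ violate (G2) at large orders when $M/N\to\zeta<1$.
- **Interpolation.** Theorem 3.2 needs a Gaussian perturbation, and we do not know its optimal exponent.
- **Formulas.** We do not compute new closed-form error curves. Proposition 4.2 reduces that task to the strongly convex case.

## A. Proof of Theorem 3.1

Constants in this appendix depend only on $L$ and $\omega$. The proof uses Definition 2.1 at finitely many orders, and $K$ is the largest of them. We may assume that $N$ is large, since otherwise we take $\mathcal E=\emptyset$ and enlarge $C$.

### A.1. Duality and a priori bounds

Let $\mathcal K=\{u:\|A^\top u\|_\infty\le1\}$, $q(y)=\min Q_\lambda$ and $f(y)=\min F_\gamma$. Convex duality gives

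$$q(y)=\max_{u\in\mathcal K}\Big\{\lambda u^\top y-\frac{\lambda^2}2\|u\|^2\Big\},\qquad f(y)=\max_{u\in\mathcal K,\ \gamma\|u\|\le\sqrt M}\gamma u^\top y. \tag{A.1}$$

The first maximum is attained at the projection $u_\lambda$ of $y/\lambda$ onto $\mathcal K$. Moreover, $\nabla q=r_\lambda=\lambda u_\lambda$, and $A^\top u_\lambda$ is a subgradient of $\|\cdot\|_1$ at $\widehat\theta_\lambda$. For $u\in\mathcal K$ and $\Delta\ge0$, put

$$T_\Delta(u)=\{j:|a_j^\top u|\ge1-\Delta\}.$$

**Lemma A.1.** *Let $B$ have $N$ columns and $\|B\|\le L$. Suppose that $\|Bx\|\ge b\|x\|$ whenever $x$ has at most $\beta N$ nonzero entries outside a set $T$. Then, for every $h$,*

$$\|h\|\le\frac{\|Bh\|}b+\Big(1+\frac Lb\Big)\frac{\|h_{T^c}\|_1}{\sqrt{\beta N}}.$$

*Proof.* Write $h=x+e$, where $x$ keeps the entries in $T$ and the $\lfloor\beta N\rfloor$ largest entries outside $T$. Then $\|e\|\le\|h_{T^c}\|_1/\sqrt{\beta N}$ and $b\|x\|\le\|Bh\|+L\|e\|$. $\square$

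With $T=\emptyset$ and (G1) at order $2$, this gives

$$\|\theta\|\le C\big(\|A\theta\|+\|\theta\|_1/\sqrt N\big). \tag{A.2}$$

So if $\|y\|=O(\sqrt N)$, every point at which either cost is $O(N)$ has norm $O(\sqrt N)$. This includes all minimizers.

### A.2. Escaping a cone with about $M$ generators

**Lemma A.2.** *For all $L,R\ge1$ there are $\varepsilon,c,\ell>0$ with the following property. If $B\in\mathbb R^{M\times n}$, $\|B\|\le L$ and $n\le(1+\varepsilon)M$, then there is an $\ell$-Lipschitz map $d:\mathbb R^M\to\mathbb R^M$ such that $\mathbb E\,d(w)=0$ and*

$$\mathbb E\,w^\top d(w)-R\sqrt M\;\mathbb E\big\|(B^\top d(w))_+\big\|\ge cM. \tag{A.3}$$

*Proof.* Put $\Lambda=24RL$ and $p=\Phi(-\Lambda)$. Define $\delta$, $t_0$ and $\varepsilon$ by

$$RL\sqrt{8\delta}=\frac p{16L},\qquad \frac\delta2\log\frac1{t_0}=4R^2,\qquad \varepsilon=\delta t_0^2 .$$

Note that $\delta\le1/10$. Let $m(t)$ be the number of eigenvalues of $BB^\top$ smaller than $t^2$.

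*Case 1: $m(t)>\delta t^2M$ for every $t\in[t_0,1]$.* Take $d(w)=(BB^\top+t_0^2I)^{-1}w$. Then

$$\beta:=\frac1M\operatorname{tr}(BB^\top+t_0^2I)^{-1}=\frac1M\int_0^\infty\frac{2t\,m(t)}{(t^2+t_0^2)^2}\,dt\ge\frac\delta2\log\frac1{t_0}=4R^2.$$

We have $\mathbb E\,w^\top d=\beta M$ and $\mathbb E\|B^\top d\|^2\le\beta M$. The left side of (A.3) is therefore at least $(\beta-R\sqrt\beta)M\ge M$.

*Case 2: $m(t)\le\delta t^2M$ for some $t\in[t_0,1]$.* Delete from $B$ its singular values below $t$, and let $W\in\mathbb R^{n\times M}$ be the pseudoinverse of the result. Then $P=WB$ is an orthogonal projector, and

$$\|W\|\le1/t,\qquad WW^\top\succeq P/L^2,\qquad \operatorname{tr}(I-P)=n-M+m(t)\le2\delta t^2M.$$

Let $J=\{j:P_{jj}\ge1/2\}$. At most $4\delta M$ indices lie outside $J$, and $n\ge\operatorname{rank}P\ge(1-\delta)M$. Hence $|J|\ge M/2$.

Put $Y=Ww$. For $j\in J$, the standard deviation $s_j$ of $Y_j$ is at least $1/(2L)$. Let $\chi(x)=(-x-\Lambda)_+$, and let $\bar\chi$ be its standard Gaussian mean, so that $\bar\chi\le p/\Lambda$. Define

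$$\phi_j=\bar\chi-\chi(Y_j/s_j)\quad(j\in J),\qquad\phi_j=0\quad(j\notin J),\qquad d=W^\top\phi .$$

The vector $\phi$ is a centered $(2L/t)$-Lipschitz function of $w$. Gaussian integration by parts gives

$$\mathbb E\,w^\top d=\sum_{j\in J}\mathbb E\,Y_j\phi_j=p\sum_{j\in J}s_j\ge\frac{pM}{4L}.$$

Since $B^\top d=P\phi$ and $\phi_j\le p/\Lambda$,

$$\|(B^\top d)_+\|\le\sqrt{2M}\,p/\Lambda+\|(I-P)\phi\|.$$

The Poincaré inequality gives $\operatorname{Cov}\phi\preceq(2L/t)^2I$, so $\mathbb E\|(I-P)\phi\|^2\le8\delta L^2M$. The left side of (A.3) is thus at least

$$M\Big(\frac p{4L}-\frac{\sqrt2Rp}\Lambda-RL\sqrt{8\delta}\Big)\ge\frac{pM}{8L}.$$

In both cases, $\ell=2L/t_0^2$ suffices. $\square$

### A.3. Additional noise raises the optimal cost

**Lemma A.3.** *Fix $C_0$. If $K$ and $N$ are large enough, then for $\lambda,\gamma\in[1/L,L]$, $s\in[1/(2L),L]$ and $\|y'\|\le C_0\sqrt N$,*

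$$\mathbb E\,q(y'+sw)\ge q(y')+cN,\qquad \mathbb E\,f(y'+sw)\ge f(y')+cN.$$

*Here the constants may also depend on $C_0$.*

*Proof.* Put $y=y'+sw$. By (A.2), there is $R_0$ such that all minimizers have norm at most $R_0\sqrt N$ when $\|w\|\le2\sqrt M$. The complementary event has exponentially small probability, and the minima are bounded by the costs at $\theta=0$. Restricting $\theta$ to this ball therefore changes the expected minima by $O(1)$.

Apply Lemma A.2 with a constant $R$ such that $sR\sqrt M\ge R_0\sqrt N$. Let $u$ attain the relevant maximum in (A.1) at $y'$. Then $\|u\|\le C\sqrt N$. Choose $k\ge\max\{C,1/\varepsilon\}$ and put $T=T_{\omega_k}(u)$. By (G2), $|T|\le(1+\varepsilon)M$.

Let $B$ have columns $\operatorname{sign}(a_j^\top u)a_j$, $j\in T$, and let $d$ be given by Lemma A.2. For $\tau\in(0,1)$, put

$$v=u+\tau d(w),\qquad e(v)=\big\|(|A^\top v|-1)_+\big\|.$$

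Treating $j\in T$ and $j\notin T$ separately gives

$$e(v)\le\tau\|(B^\top d)_+\|+\big\|(\tau|A^\top d|-\omega_k)_+\big\|.$$

Each $a_j^\top d$ is a centered Lipschitz function of $w$, so its fourth moment is bounded. Since $(x-\omega_k)_+\le x^2/\omega_k$, the last norm has mean at most $C\tau^2\sqrt N$. Using (A.3) and $\mathbb Ed=0$, we obtain

$$\mathbb E\big[v^\top y-R_0\sqrt N\,e(v)\big]\ge u^\top y'+(c\tau-C\tau^2)N. \tag{A.4}$$

For $\|\theta\|\le R_0\sqrt N$, we have $\|\theta\|_1-v^\top A\theta\ge-R_0\sqrt N e(v)$. Consequently,

$$Q_\lambda(\theta)\ge\lambda\big[v^\top y-R_0\sqrt Ne(v)\big]-\frac{\lambda^2}2\|v\|^2 .$$

Also $\mathbb E\|v\|^2\le\|u\|^2+\tau^2\ell^2M$. Taking expectations and choosing a small constant $\tau$ proves the claim for $q$.

On the same ball,

$$F_\gamma(\theta)\ge\gamma\big[v^\top y-R_0\sqrt Ne(v)\big]-\|y-A\theta\|\,(\gamma\|v\|-\sqrt M)_+ .$$

Here $\|y-A\theta\|\le C(\sqrt N+\|w\|)$. Since now $\gamma\|u\|\le\sqrt M$,

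$$(\gamma\|v\|-\sqrt M)_+\le\frac{\gamma^2}{2\sqrt M}\big(2\tau|u^\top d|+\tau^2\|d\|^2\big).$$

We have $\mathbb E(u^\top d)^2\le CN$ and $\mathbb E\|d\|^4\le CN^2$. The extra term therefore contributes at most $C(\tau\sqrt N+\tau^2N)$ in mean, and (A.4) proves the claim for $f$. $\square$

### A.4. Counting the nearly active regressors

Fix $\lambda$, and abbreviate $T_\Delta=T_\Delta(u_\lambda)$ and $r=r_\lambda$.

*Step 1: the rank of the active set.* The function $V(s)=\mathbb E\,q(y_0+sw)$ is convex. Write $\sigma w$ as the sum of two independent noises of standard deviation $\sigma/\sqrt2$, and condition on the first. With probability at least $1/2$, Lemma A.3 applies. Otherwise, Jensen's inequality shows that the second noise does not lower the expected cost. Hence $V(\sigma)-V(\sigma/\sqrt2)\ge cN$, and so $V'(\sigma)\ge cN$.

By (C.2), the Jacobian of $y\mapsto r$ is $P_{T_0}^\perp$ almost everywhere. Integration by parts gives

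$$V'(\sigma)=\mathbb E\,w^\top r=\sigma\,\mathbb E\big[M-\operatorname{rank}A_{T_0}\big].$$

Thus $\mathbb E\operatorname{rank}A_{T_0}\le(1-4\alpha)M$ for some constant $\alpha>0$. The event

$$\mathcal A=\{\operatorname{rank}A_{T_0}\le(1-2\alpha)M\}$$

therefore has probability at least $2\alpha$.

Fix an order $k\ge4/\alpha$. By (G1), any set of at most $(1-\alpha/4)M$ columns is independent. On $\mathcal A$, it follows that $|T_0|\le(1-2\alpha)M$ and that $\|P_{T_0}^\perp a_j\|\ge\omega_k$ for $j\notin T_0$.

*Step 2: small slacks are rare.* Move $y$ at unit speed in the direction of $a_j$. Then $a_j^\top r$ is nondecreasing and Lipschitz. On almost every such line, its derivative is $\|P_{T_0}^\perp a_j\|^2/\|a_j\|$ almost everywhere. The coordinate along the line has density at most $1/\sigma$. A change of variables gives, for every interval $I$,

$$\mathbb E\Big[\|P_{T_0}^\perp a_j\|^2\,\mathbb 1_{\{a_j^\top r\in I\}}\Big]\le\frac{\|a_j\|\,|I|}\sigma. \tag{A.5}$$

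Summing over $j$ yields $\mathbb E[\mathbb 1_{\mathcal A}|T_{2\Delta}\setminus T_0|]\le C\Delta N$. Fix $\Delta>0$ so that this is at most $\alpha^2M$. By Markov's inequality, the set

$$\mathcal G=\{y:|T_{2\Delta}|\le(1-\alpha)M\}$$

has probability at least $\alpha$.

*Step 3: amplification.* The distance to $\mathcal G$ is Lipschitz and vanishes with probability at least $\alpha$. By (C.1), its mean is bounded. For fixed $\epsilon>0$, with probability $1-Ce^{-cN}$, we therefore have $\|w\|\le2\sqrt M$ and $\|y-y'\|\le\epsilon\sqrt N$ for some $y'\in\mathcal G$.

Projections are nonexpansive. Thus, for $\lambda'\in[1/L,L]$ with $|\lambda'-\lambda|\le\epsilon$, we have $\|u_{\lambda'}(y)-u_\lambda(y')\|\le C\epsilon\sqrt N$. For small enough $\epsilon$, this implies

$$|T_\Delta(u_{\lambda'}(y))|\le(1-\alpha)M+C\epsilon^2N/\Delta^2\le(1-\alpha/2)M. \tag{A.6}$$

A finite grid of values of $\lambda$ makes (A.6) simultaneous over $[1/L,L]$.

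We need one more event:

$$\|P_T^\perp y\|\ge c\sqrt N\qquad\text{for all }T\text{ with }|T|\le(1-\alpha/4)M. \tag{A.7}$$

For each such $T$ and small $t$, the Gaussian density bound gives $\mathbb P(\|P_T^\perp y\|\le t\sqrt N)\le(Ct)^{\alpha M/4}$. A union bound over at most $2^N$ sets shows that (A.7) has probability at least $1-e^{-N}$ when $c$ is small.

Let $\mathcal E$ be the set on which $\|w\|\le2\sqrt M$, (A.6) and (A.7) all hold.

### A.5. Completion of the proof

*Part (a).* The counting statement is (A.6). Put $u=u_\lambda$, $T=T_\Delta(u)$ and $\theta=\widehat\theta_\lambda+h$. The support of $\widehat\theta_\lambda$ lies in $T$, and the optimality conditions give

$$Q_\lambda(\theta)-Q_\lambda(\widehat\theta_\lambda)=\tfrac12\|Ah\|^2+\lambda\big(\|\theta\|_1-u^\top A\theta\big)\ge\tfrac12\|Ah\|^2+\lambda\Delta\|h_{T^c}\|_1.$$

By (A.6), (G1) and Lemma A.1 with $\beta N=\alpha M/4$,

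$$\|h\|\le C\big(\|Ah\|+\|h_{T^c}\|_1/\sqrt N\big).$$

These two inequalities prove (3.1).

*Part (b).* Put $r=y-A\widehat\theta$. The optimality conditions show that $\widehat\theta$ is a lasso minimizer at

$$\lambda=\gamma\|r\|/\sqrt M\in[L^{-2},3L^3].$$

By running the preceding argument with a larger $L$, we may assume that (A.6) holds on this interval.

Let $\Pi$ be the projector onto $r^\perp$. For $x\ne0$, we have $\|x\|-r^\top x/\|r\|\ge\|\Pi x\|^2/(2\|x\|)$. Apply this to $x=r-Ah$, the case $x=0$ being trivial. For $\|h\|\le\sqrt N$ we obtain

$$F_\gamma(\widehat\theta+h)-F_\gamma(\widehat\theta)\ge c\|\Pi Ah\|^2+\gamma\Delta\|h_{T^c}\|_1.$$

If $T'\supset T$ and $|T'|\le(1-\alpha/4)M$, then $P_{T'}^\perp r=P_{T'}^\perp y$. By (A.7), the angle between $r$ and the range of $A_{T'}$ is bounded below. Together with (G1), this gives $\|\Pi Ax\|\ge c\|x\|$ for $x$ supported on $T'$. Lemma A.1, applied to $\Pi A$, proves (3.2) for $\|h\|\le\sqrt N$. Convexity extends it to all $h$.

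*Part (c).* If $y\in\mathcal E$ and $j\notin T_0$, then $z_{\lambda,j}=a_j^\top r_\lambda$ and $\|P_{T_0}^\perp a_j\|\ge\omega_k$. This case is covered by (A.5).

Suppose instead that $a_j^\top u_\lambda=s\in\{-1,1\}$. For $t\ge0$, the vector $\widehat\theta_\lambda+tse_j$ is a minimizer for the response $y+tsa_j$, with the same residual. Minimizers are unique on $\mathcal E$. Hence, on a line parallel to $a_j$, the points of $\mathcal E$ with this sign and with $z_{\lambda,j}\in I$ form a set of diameter at most $\|a_j\||I|$. Their probability is at most $C|I|$. $\square$

## B. Proofs of the remaining results

### B.1. Proof of Proposition 3.1

Work on the event $\|A\|\le L$, and consider a margin $t\in(0,1/2)$ at order $k$.

For (G1), the unit vectors with at most $(1-1/k)M$ nonzero entries have a $t$-net of size at most $2^N(3/t)^{(1-1/k)M}$. A violation gives a net point with $\|Ax\|\le(L+1)t$. By (D), this has probability at most $(Ct)^M$ for each point. The total is at most $C^Nt^{M/k}$.

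For (G2), put $n=\lceil(1+1/(2k))M\rceil$. Since $M\ge6k$, a violation implies $n\le N-2$. It also gives a set $T$ of size $n$, signs $s\in\{-1,1\}^T$ and a vector $u$ with $\|A_T^\top u-s\|\le t\sqrt n$. Necessarily,

$$\sqrt n/(2L)\le\|u\|\le k\sqrt N.$$

This shell has a $t\sqrt N$-net of size at most $(3k/t)^M$. By (D), each net point satisfies $\|A_T^\top u-s\|\le(L+1)t\sqrt N$ with probability at most $(Ct)^n$. There are at most $3^N$ pairs $(T,s)$, so the total is at most $(Ck)^{CN}t^{M/(2k)}$.

Choose $t=\omega_k$ so that both totals are at most $e^{-N}$, and sum over $k\le K$.

It remains to verify (D). For unit $x$ and $u$, the maps $\operatorname{vec}A\mapsto Ax$ and $\operatorname{vec}A\mapsto A_T^\top u$ have orthonormal rows. Cases 1 and 2 therefore follow from (C.3), after conditioning on $H$ in case 1. In case 3, an $m$-dimensional marginal of the uniform law on the sphere of radius $\sqrt N$, with $m\le N-2$, has density at most

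$$\frac{\Gamma(N/2)}{\Gamma((N-m)/2)}(\pi N)^{-m/2}\le1,$$

where $\Gamma$ now denotes the gamma function. Hence $D=1/\kappa$ suffices. $\square$

### B.2. Proof of Theorem 3.2

We may assume that $N$ is large and $\delta\ge N^{-1/2}$. Write $x=\theta-\theta_1$, and let $F^s(x)$ be the cost when $\sigma$ is replaced by $s$.

With probability $1-Ce^{-cN}$, the matrix $A$ has bounded norm and is in general position to the required order, by Proposition 3.1. By (A.2), there is a ball $\mathcal B=\{\|x\|\le R_0\sqrt N\}$ that contains all points within $N$ of the minimum, with probability $1-Ce^{-cN}$, for both $s=\sigma$ and $s=\sigma/\sqrt2$.

The function $V(s)=\mathbb E\min_{\mathcal B}F^s$ is convex. Split the noise as in Step 1 of Appendix A.4, condition also on $G$, and use Lemma A.3 for $f$. This gives $V(\sigma)-V(\sigma/\sqrt2)\ge cN$. Hence

$$V(s)\ge V(\sigma)+cN(s-\sigma)\qquad(s\ge\sigma). \tag{B.1}$$

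Let $g\in\mathbb R^M$ and $h\in\mathbb R^N$ be standard Gaussian vectors, independent of each other and of $(G,w)$. Define $\alpha_s(x)=(s^2+\kappa^2\|x\|^2/N)^{1/2}$ and

$$\Xi(\alpha,x)=\gamma\|\theta_1+x\|_1+\max_{\|u\|\le\sqrt M}\Big\{u^\top\big(y_0-H(\theta_1+x)+\alpha g\big)+\frac\kappa{\sqrt N}\|u\|\,h^\top x\Big\}.$$

As a maximum of convex functions, $\Xi$ is jointly convex in $(\alpha,x)$.

Apply (C.4) to the matrix $[G,w]$ and the variable $(-\kappa x/\sqrt N,s)$. The auxiliary cost is $\Xi(\alpha_s(x),x)$, up to a term bounded by $s\sqrt M$ times the absolute value of one standard Gaussian. Let $s_{\max}=(\sigma^2+\kappa^2R_0^2)^{1/2}$. For $s\le s_{\max}$, all minima over subsets of $\mathcal B$ are $C\sqrt N$-Lipschitz in their Gaussian variables.

By (C.1) and (C.4), the expected auxiliary minimum over a sphere in $\mathcal B$ exceeds the expected original minimum by at most $C\sqrt N$. Over the convex set $\mathcal B$, the reverse comparison also holds. When $\|G\|,\|w\|,\|g\|,\|h\|\le C\sqrt N$, these minima are $CN$-Lipschitz in $s$ and in the normalized radius of the sphere.

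Use concentration on grids of mesh $\delta$. With probability at least $1-C\delta^{-1}e^{-c\delta^2N}$, we obtain $\min_{\mathcal B}F^\sigma\le V(\sigma)+\delta N$, together with

$$\min_{\|x\|=\rho\sqrt N}\Xi(\alpha_\sigma(x),x)\le\min_{\|x\|=\rho\sqrt N}F^\sigma(x)+C\delta N\qquad(0\le\rho\le R_0), \tag{B.2}$$

$$\min_{x\in\mathcal B}\Xi(\alpha_s(x),x)\ge V(s)-C\delta N\qquad(\sigma\le s\le s_{\max}). \tag{B.3}$$

Suppose that two points within $\delta N$ of the minimum have norms $\rho_1\sqrt N$ and $\rho_2\sqrt N$. Write $\kappa\rho_i=\sigma\sinh t_i$ and $\alpha_i=\sigma\cosh t_i$. By (B.2), there are points $x_i$ with these norms such that $\Xi(\alpha_i,x_i)\le V(\sigma)+C\delta N$. The midpoint $(\bar\alpha,\bar x)$ satisfies the same bound by convexity.

Now $\bar\alpha=\alpha_{\bar s}(\bar x)$, where $\bar s\le s_{\max}$ and

$$\bar s^{\,2}=\bar\alpha^2-\frac{\kappa^2\|\bar x\|^2}N\ge\Big(\frac{\alpha_1+\alpha_2}2\Big)^2-\kappa^2\Big(\frac{\rho_1+\rho_2}2\Big)^2=\sigma^2\cosh^2\frac{t_1-t_2}2.$$

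By (B.3) and (B.1), $\bar s-\sigma\le C\delta$. It follows that $|\rho_1^2-\rho_2^2|\le C\sqrt\delta$.

Thus $\|x\|^2$ varies by at most $C\sqrt\delta N$ on the set of near-minimizers. This set is convex, so any two of its points satisfy

$$\|x-x'\|^2=2\|x\|^2+2\|x'\|^2-4\Big\|\frac{x+x'}2\Big\|^2\le C\sqrt\delta\,N.\qquad\square$$

### B.3. Proof of Proposition 3.2

*(i)* Let the first row of $A$ be $\mathbf 1^\top/\sqrt N$, and let the other entries be IID $\mathcal N(0,1/N)$. The norm is bounded with high probability. Condition (G1) at order $k$ follows from Proposition 3.1, applied to the Gaussian rows at order $2k$.

For a unit vector $v=(v_1,v')$, the entries of $\sqrt NA^\top v$ are IID $\mathcal N(v_1,\|v'\|^2)$. Their density on $[-1/2,1/2]$ is bounded by an absolute constant. If $\|A^\top v\|_1\le t\sqrt N$, then at least $3N/4$ of these entries have modulus at most $4t$. For small $t$, this has probability at most $2^N(Ct)^{3N/4}$. A net of size $(C/t)^{N/2}$ then gives $\|A^\top v\|_1\ge c\sqrt N\|v\|$ for all $v$, with high probability.

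By duality, the equation $Ah=w-\sqrt Ne_1$ has a solution with $\|h\|_\infty\le C_1$, with high probability. Take $\theta_0=(C_1+1)\mathbf 1$. Whenever $Ah'=0$ and $\|h'\|_\infty\le1$, the vector $\theta_0+h+h'$ is nonnegative and has residual $\sqrt Ne_1$. Since $A^\top(\sqrt Ne_1)=\mathbf 1$, it minimizes $Q_1$. A vertex $h'$ of this symmetric polytope has at least $N-M$ entries of modulus one. Comparing $h'$ with $-h'$ proves the claim.

*(ii)* With high probability, $AA^\top\succeq cI$. For small $\gamma$, a nonzero residual can then be removed at a net decrease in cost. Thus $\widehat\theta$ minimizes $\|\theta\|_1$ subject to $A\theta=y$. Almost surely this program has a unique solution, with support $S$ of size $M$. Its dual solution is $u=A_S^{-\top}\operatorname{sign}\widehat\theta_S$, and $\|u\|\ge c\sqrt N$ with high probability.

Given $(y,S,A_S)$, the other columns are independent Gaussians conditioned on $|a_j^\top u|\le1$. Hence the smallest slack $\Delta=1-|a_j^\top u|$ over $j\notin S$ is $O_P(1/N)$. For the index $j$ attaining it, the component of $a_j$ orthogonal to $u$ is still an unconditioned Gaussian.

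For fixed small $\epsilon>0$, with high probability every $M\times M$ submatrix of $A$ has at least $c\epsilon M$ singular values below $\epsilon$. Indeed, the quarter-circle law gives the mean of a smoothed count. That count is an $O_\epsilon(1)$-Lipschitz function of $\sqrt NA$, so (C.1) permits a union bound over all submatrices. Projecting $a_j$ onto the corresponding left singular space gives $\|A_S^{-1}a_j\|^2\ge c/\epsilon$ with high probability. Therefore $\|A_S^{-1}a_j\|\to\infty$ in probability.

Let $m=\min_{i\in S}|\widehat\theta_i|$. The line argument in the proof of Theorem 3.1(c) gives $\mathbb P(0<|\widehat\theta_i|\le t)\le Ct$, so $1/m=O_P(N)$.

Define $h$ by $h_j=\operatorname{sign}(a_j^\top u)$, $h_S=-h_jA_S^{-1}a_j$, and zero elsewhere. Then $Ah=0$. Moving from $\widehat\theta$ by $mh/\|h\|$ reverses no sign and raises $F_\gamma$ by $\gamma m\Delta/\|h\|$. The ratio of this increase to the squared distance is $\gamma\Delta/(m\|h\|)$, which tends to zero in probability. Since $m\le\sqrt N$ with high probability, the claim follows. $\square$

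### B.4. Proofs for Sections 4 and 5

As in Appendix A.5, we use Theorem 3.1 on a sufficiently large compact interval of penalties. Let $y,y'\in\mathcal E$, let $\lambda,\lambda'$ lie in that interval, and let $\mu\ge0$. Put $h=\widehat\theta_{\lambda',\mu}(y')-\widehat\theta_\lambda(y)$. Both minimizers have norm $O(\sqrt N)$. Comparing the two costs and using (3.1) gives

$$c\|h\|^2\le\big(L\|y-y'\|+\sqrt N|\lambda-\lambda'|+\mu\|\widehat\theta_\lambda(y)\|\big)\|h\|.$$

Therefore

$$\|h\|\le C\big(\|y-y'\|+\sqrt N|\lambda-\lambda'|+\mu\sqrt N\big). \tag{B.4}$$

**Proof of Proposition 4.1.** The lasso is Lipschitz on $\mathcal E$ by (B.4). For the sqrt-lasso, take $y,y'\in\mathcal R$ with residuals $r,r'$. Put $e=y'-y$, and let $h$ be the difference of the two minimizers. Adding the two growth inequalities gives

$$c\|h\|^2\le\sqrt M\big(\|r+e\|-\|r\|+\|r'-e\|-\|r'\|\big).$$

Since both residual norms are at least $\sqrt M/L$, the right side is at most

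$$\sqrt M\Big(\frac r{\|r\|}-\frac{r'}{\|r'\|}\Big)^{\!\top}e+C\|e\|^2\le C(\|h\|+\|e\|)\|e\|.$$

Thus $\widehat\theta$ is $C$-Lipschitz on $\mathcal R$. Extend $\varphi(\widehat\theta)$ to a $C$-Lipschitz function on $\mathbb R^M$ and apply (C.1). The same extension argument applies to the lasso. $\square$

**Proof of Proposition 4.2.** By (B.4), the empirical laws and normalized residual norms at ridge levels $\mu$ and $0$ differ by at most $C\mu$, with probability tending to one. The assumed limits are therefore Cauchy as $\mu\downarrow0$, and their limits describe the lasso.

As $\lambda$ varies, $u_\lambda$ passes through finitely many faces of $\mathcal K$. On each of them, $u_\lambda=u^0+P_{T_0}^\perp y/\lambda$, where $u^0$ is a fixed vector in the range of $A_{T_0}$. By (A.7),

$$\|u_{\lambda_1}\|^2-\|u_{\lambda_2}\|^2\ge cN(\lambda_1^{-2}-\lambda_2^{-2})\qquad(\lambda_1<\lambda_2)$$

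on the compact interval under consideration. Hence $\varrho(\lambda)/\lambda$ is strictly decreasing.

If $\lambda_\star$ exists, the intermediate value theorem provides $\widehat\lambda\to\lambda_\star$ in probability with $\gamma\|r_{\widehat\lambda}\|=\widehat\lambda\sqrt M$. Then $\widehat\theta_{\widehat\lambda}$ minimizes $F_\gamma$, and it is the only minimizer by Theorem 3.1(b). The bound (B.4) finishes the proof. $\square$

**Proof of Proposition 4.3.** The proximal gradient inequality [25, Lemma 2.3] reads

$$Q_\lambda(\theta^{t+1})-Q_\lambda(\widehat\theta_\lambda)\le\frac{L^2}2\big(\|\theta^t-\widehat\theta_\lambda\|^2-\|\theta^{t+1}-\widehat\theta_\lambda\|^2\big).$$

The distances to $\widehat\theta_\lambda$ are thus nonincreasing and $O(\sqrt N)$. By (3.1), each step reduces the squared distance by a constant factor.

By Theorem 3.1(c), $\min_j\big||z_{\lambda,j}|-\lambda\big|\ge N^{-2}$ with probability at least $1-C/N$. At the fixed point, every argument of the soft threshold is then at distance at least $L^{-2}N^{-2}$ from $\pm\lambda L^{-2}$. After $C\log N$ steps, the error in these arguments is smaller than that distance. $\square$

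**Proof of Proposition 5.1.** On $\mathcal R$, the effective penalty $\widehat\lambda=\gamma\|y-A\widehat\theta\|/\sqrt M$ is $C/\sqrt N$-Lipschitz in $y$. Hence there is a nonrandom $\bar\lambda\in[L^{-2},3L^3]$ with

$$\mathbb E\big[|\widehat\lambda-\bar\lambda|\mathbb 1_{\{y\in\mathcal R\}}\big]\le C/\sqrt N.$$

Put $b_j=|z_{\widehat\lambda,j}|-\widehat\lambda$ and $\bar b_j=|z_{\bar\lambda,j}|-\bar\lambda$. Then $|\widehat\theta_j|>\xi$ exactly when $b_j>\xi$. Also, (B.4) gives $\|b-\bar b\|\le C\sqrt N|\widehat\lambda-\bar\lambda|$.

For $t>0$, let $\tilde g_j:\mathbb R\to[0,1]$ be $(1/t)$-Lipschitz and agree with $x\mapsto g_j(\mathbb 1_{\{x>\xi\}})$ outside $[\xi-t,\xi+t]$. Then

$$\big|g_j(\mathbb 1_{\{b_j>\xi\}})-\tilde g_j(\bar b_j)\big|\le\mathbb 1_{\{|\bar b_j-\xi|\le t\}}+|b_j-\bar b_j|/t.$$

By Theorem 3.1(c), the average of the right side has mean at most $Ct+C/(t\sqrt N)$ on $\mathcal R$. Finally, $N^{-1}\sum_j\tilde g_j(\bar b_j)$ is $C/(t\sqrt N)$-Lipschitz on $\mathcal E$. On that set it is therefore within $C/(t\sqrt N)$ of a constant, in mean. Take $t=N^{-1/4}$. $\square$

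## C. Analytical tools

**(C.1) Gaussian concentration.** If $\varphi$ is a $b$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}\varphi\le b^2$ and $\mathbb P(|\varphi-\mathbb E\varphi|\ge t)\le2e^{-t^2/(2b^2)}$.

**(C.2) Projection onto a polyhedron [21].** Near almost every point, the projection onto a polyhedron coincides with the projection onto the affine hull of the smallest face containing the image of that point.

**(C.3) Density bounds.** If a vector has independent entries with densities at most $D_0$, its orthogonal projection onto any $m$-dimensional subspace has density at most $(CD_0)^m$ [23]. A log-concave law on $\mathbb R^m$ with nonsingular covariance $\Sigma$ has density at most $C^m(\det\Sigma)^{-1/2}$ [24]. In both statements $C$ is universal.

**(C.4) The CGMT [22].** Let $\mathcal X,\mathcal U$ be compact, let $\psi$ be continuous, and let $G,g,h$ have independent standard normal entries. Define

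$$\mathrm{PO}=\min_{x\in\mathcal X}\max_{u\in\mathcal U}\{u^\top Gx+\psi(x,u)\},$$

$$\mathrm{AO}=\min_{x\in\mathcal X}\max_{u\in\mathcal U}\{\|x\|g^\top u+\|u\|h^\top x+\psi(x,u)\}.$$

Then $\mathbb P(\mathrm{PO}<t)\le2\,\mathbb P(\mathrm{AO}\le t)$ for every $t$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\mathrm{PO}>t)\le2\,\mathbb P(\mathrm{AO}\ge t)$.
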